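# Multi-channel Opportunistic Access with Limited Memory: The Cost of Multiple Plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user senses $k$ of $n$ independent, identical, positively correlated two-state Markov channels in every slot, and earns one unit for each good channel sensed. Ahmad and Liu proved that the greedy policy is optimal for every $k$. For $k=1$ this policy needs no memory beyond the identity of the current channel. We show that for $k\ge2$ no policy is both this simple and nearly optimal on all such channels. Memory is counted beyond the set of currently sensed channels, and performance is long-run throughput. For $2\le k<n$, optimal throughput requires exactly $(n-k)!$ memory states. With $B$ bits, where $k\le B\le cn$ for a small constant $c$, the smallest relative loss in the worst case over transition probabilities is $k^2/(nB)$, up to powers of $\log(n/k)$. Consequently $k/\sqrt\varepsilon$ bits, up to powers of $\log(1/\varepsilon)$, are necessary and sufficient for a fraction $1-\varepsilon$ of the optimal throughput on all instances. The lower bounds allow known transition probabilities, a clock and unlimited randomness.

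## I. Introduction

We study a user with $k$ radios and $n$ channels. The channels are independent copies of a Markov chain with a good state $1$ and a bad state $0$. In each slot the user observes $k$ channels without error and is paid for the good ones. This is a partially observed Markov decision process (POMDP), and a standard example of a restless bandit with multiple plays.

For positively correlated channels the optimal policy is known. Zhao, Krishnamachari and Liu [2] showed that for $k=1$ the greedy policy is a round robin: stay while the channel is good, then move to the next one in a fixed cyclic order. They emphasized how little memory this takes. Its optimality for all $n$ was proved in [3]. For general $k$ the greedy policy keeps the good channels and sends the bad ones to the back of a list [1], [4]. Ahmad and Liu [1] proved that it remains optimal. Later work extends the optimality result to other rewards and channel models [5]–[7].

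Storing the list takes $\log_2(n-k)!$ bits. We ask whether the result of [1] can be improved to give a policy as small as the round robin, at least approximately. We know of no earlier memory lower bound for this model. We find the exact memory needed for optimal throughput. We also find the worst-case trade-off between memory and throughput, up to logarithmic factors, for budgets from $k$ to a constant times $n$ bits.

The difference between one and two radios has a simple cause. A single radio stops scanning while it uses a good channel, so the cyclic order never changes. A second radio continues the scan, and the good channel later rejoins the cycle at a random place. The user must either remember that place or return the channel to its old one. Returning it gradually over $m$ scans costs about $1/m$ as much as returning it at once, but then about $km$ displaced channels must be tracked. Our lower bound shows that no encoding does substantially better.

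Section II defines the problem and Section III develops the value function estimates. Section IV states and proves the results. Sections V and VI contain a discussion and the conclusion, and the Appendix holds the longer proofs.

## II. Problem Formulation

The transition probabilities satisfy $0<p_{01}<p_{11}<1$, and the channels are stationary. We write
$$a=p_{10},\quad b=p_{01},\quad \theta=a+b,\quad \lambda=1-\theta,\quad \omega=b/\theta,\quad N=n/k,\quad L=\ln N.$$
The *belief* of a channel is its conditional probability of being good. An unobserved belief evolves by $\tau(x)=b+\lambda x$. The fixed point is $\omega$, and $b\le\omega\le p_{11}$.

A *controller with $M$ states* holds in slot $t$ a set $A_t$ of $k$ channels and a memory value in $\{1,\dots,M\}$. It observes the channels of $A_t$ and earns the number $R_t$ of good ones. The next set and memory value are functions of the current ones, the observations, $t$, and a random seed independent of the channels. These functions may depend on $n,k,a,b$. A controller has *$B$ bits* if $M\le2^B$. The controllers we construct use neither $t$ nor the seed.

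The throughput is $U=\limsup_T T^{-1}\sum_{t=1}^T ER_t$. Let $U^*$ be its maximum over all policies, and call $1-U/U^*$ the *relative loss*. We study
$$\varepsilon(n,k,B)=\sup_{a,b}\ \inf_{B\text{-bit controllers}}\big(1-U/U^*\big).$$
By [2], [3], $\varepsilon(n,1,0)=0$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## III. Preliminaries

Let $x=(x_1,\dots,x_n)$ be a list of beliefs, with its front on the left. The *list policy* senses the first $k$ entries. If $r$ of them are good, the next list is
$$x^+=\big(p_{11}[r],\ \tau(x_{k+1}),\dots,\tau(x_n),\ b[k-r]\big),$$
where $z[j]$ denotes $j$ copies of $z$. Let $W_T(x)$ be its expected reward over $T$ slots. This function is affine in each entry and symmetric in the first $k$. On a decreasing list the policy is greedy, and by [1, Theorem 1] it then maximizes the expected reward over every finite horizon.

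As in [2], the channel states read in list order form a finite Markov chain. All its transition probabilities are positive. Hence $h(x)=\lim_T(W_T(x)-TU^*)$ exists, and
$$U^*+h(x)=x_1+\dots+x_k+Eh(x^+).\tag{1}$$
If a policy senses in each slot the first $k$ entries of some ordering $x(t)$ of its beliefs, summing (1) gives
$$U^*-U=\liminf_T\frac1T\sum_{t\le T}E\big[h(x(t)^+)-h(x(t+1))\big].\tag{2}$$
We therefore call a decrease of $h$ a *cost*.

Put $D_p(x)=h(\dots,1,0,\dots)-h(\dots,0,1,\dots)$, with the displayed entries in positions $p$ and $p+1$. Exchanging $x_p$ and $x_{p+1}$ costs $(x_p-x_{p+1})D_p(x)$. Parts (A) and (B) below, and their joint induction, are a variant of [1, Lemma 3].

**Lemma 1.** *For every list:*

*(A) Moving an entry of value $z$ toward the front costs at most $1-z$.*

*(B) $0\le D_p\le1$ for all $p$, and $D_k\ge b$. In particular, the decreasing order maximizes $h$.*

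*(C) $0\le\partial h/\partial x_p\le1/\theta$.*

*Proof.* We prove the claims for $W_T$ by induction, writing $W'$ and $D'$ for horizon $T-1$. They hold for $T=1$.

(B) For $p<k$ we have $D_p=0$. For $p>k$,
$$D_p(x)=\lambda\,E\,D'_{p-k+r}(x^+).\tag{3}$$
For $p=k$, let $r$ count the good channels among the first $k-1$, and let $y=(x_{k+2},\dots,x_n)$. Then
$$D_k=1-E\big[W'(p_{11}[r+1],\tau y,b,b[k-r-1])-W'(p_{11}[r+1],b,\tau y,b[k-r-1])\big].\tag{4}$$
The entries of $\tau y$ are at least $b$, so the bracket lies in $[0,1-b]$ by induction.

(A) By (B) and affinity it suffices to take $z=0$. A move within the first $k$ positions costs nothing. A move that stays behind position $k$ is covered by induction. Otherwise the zero displaces the $k$th channel, and we condition on the states of the first $k$ channels.

If the displaced channel is bad, the rewards agree and the successors differ by a forward move. If it is good, the original list earns one more unit. The new successor is then obtained from the original successor by moving an entry $b$ to the back, which does not decrease $W'$.

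(C) For $p>k$ the derivative is $\lambda$ times an average of derivatives of $W'$. For $p\le k$, changing the entry from $0$ to $1$ earns one unit. In the successor it moves an entry $b$ forward, at a cost in $[0,1]$, and then raises that entry by $\lambda$. The total lies in $[0,1+\lambda/\theta]=[0,1/\theta]$. ∎

Run the list policy from $x$, and let $\sigma_p\ge0$ be the number of slots until entry $p$ is first among the first $k$. Say that $p$ *ends a batch* if it is in position $k$ at that time. Define
$$g_p(x)=E\big[\lambda^{\sigma_p}\mathbf 1\{p\text{ ends a batch}\}\big].$$
This depends only on $x_1,\dots,x_{p-1}$. At most one entry ends a batch in each slot, so $\sum_pg_p\le1/\theta$.

**Lemma 2.** *Move an entry $z$ forward past the entries $x_p,\dots,x_{p'}$, all at least $z$. The cost is at most*
$$G=\sum_{j=p}^{p'}(x_j-z)g_j(x).$$
*If all entries of $x$ behind position $k$ are at most $\omega$, the cost is at least $(1-\omega/\theta)G$.*

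*Proof.* Carry out the move by adjacent exchanges. The exchange with $x_j$ takes place in a list beginning with $x_1,\dots,x_{j-1}$. Iterating (3), its coefficient $D_j$ is the expectation of $\lambda^{\sigma_j}\mathbf 1\{j\text{ ends a batch}\}D_k$, with $D_k$ evaluated at time $\sigma_j$. The upper bound follows from $D_k\le1$.

Under the extra hypothesis, the entries of $\tau y$ in (4) are at most $\omega$ at that time. By the upper bound just proved, the bracket in (4) is at most $\omega/\theta$. Thus $D_k\ge1-\omega/\theta$. ∎

## IV. Memory Required by Multiple Plays

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all integers $k\ge2$ and $k\le B\le cn$,*
$$\frac{c\,k^2}{n\,(B+k\ln(n/k))}\ \le\ \varepsilon(n,k,B)\ \le\ \frac{C\,k^2\ln^8(n/k)}{nB}.$$

**Corollary 1.** *Let $B^*(k,\varepsilon)$ be the least $B$ with $\varepsilon(n,k,B)\le\varepsilon$ for all $n$. For $k\ge2$ and $\varepsilon>0$ below an absolute constant,*
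$$c\,k\,\varepsilon^{-1/2}\le B^*(k,\varepsilon)\le C\,k\,\varepsilon^{-1/2}\ln^5(1/\varepsilon).$$

**Theorem 2.** *Let $2\le k<n$ and $0<p_{01}<p_{11}<1$. Some controller with $M$ states attains $U^*$ if and only if $M\ge(n-k)!$.*

The hypothesis of Theorem 1 forces $N\ge1/c$. In its proof we therefore assume that $N$ exceeds a large absolute constant.

### A. The lower bound

Fix $k\ge2$ and the channel
$$\alpha=10^{-3},\qquad\theta=\alpha/N,\qquad\omega=\alpha^2/N.\tag{5}$$
Thus $b=\alpha^3/N^2$ and $n\omega=\alpha^2k$.

A controller may abandon good channels. To handle this we use extra observations in the analysis, which the controller does not see. All channels are *revealed* in slot $0$. A channel is *lit* in slot $t$ if it was revealed and good in slot $t-1$, and is *dark* otherwise. In slot $t$ all sensed channels and all lit channels are revealed.

Let $\mathcal F_t$ be generated by the seed and everything revealed before slot $t$. Given $\mathcal F_t$, the channels are independent. A lit channel has belief $p_{11}$. A dark channel last revealed $x$ slots ago has *age* $x$ and belief $\omega(1-\lambda^x)$.

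Sensing a dark channel is a *probe*. Let $P_t$ count the probes up to slot $t$. Let $r_t$ count the lit channels, and $u_t$ the lit channels that are not sensed. With $\omega_i(t)$ the belief of channel $i$, put
$$I_t=\sum_{i\text{ probed}}\ \sum_{j\text{ dark, not probed}}\big(\omega_j(t)-\omega_i(t)\big)^+.$$

The next lemma is a quantitative form of the optimality of the greedy policy. It and Lemma 4 are proved in the Appendix.

**Lemma 3.** *Under (5), every policy has a bounded adapted process $\Phi_t$ with*
$$E[R_t+\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\le U^*-\frac{u_t}2-\frac{I_t}{40k}.$$

**Lemma 4.** *Under (5), $U^*\ge\frac34n\omega$. Let $X_t$ be the largest $x\le t$ with $P_t-P_{t-x}\le3n$. For $k\ge2$ and every policy, $\Pr(X_t\ge x)\le2e^{-1.5\theta x}$ and $E\lambda^{-X_t}\le6$.*

Let $w=mN$ be an integer, where the real number $m$ satisfies $100\le m\le N/50$. Suppose that a $B$-bit controller has relative loss at most $\gamma/w$, with $0<\gamma\le1$.

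Cut time into windows of length $w$. We have $r_{t+1}\ge R_t$, $Er_t\le n\omega$ and $U\ge0.71n\omega$. Along horizons that realize $U$, at least a fraction $0.4$ of the windows therefore have average $Er_t$ at least $n\omega/2$. By Lemma 3 and Markov's inequality, one of them, $(t_0,t_1]$ with $t_0\ge w$, satisfies
$$\sum_{t_0<t\le t_1}Er_t\ge\frac{wn\omega}2,\qquad Eu\le24\gamma k,\qquad EI\le480\gamma k^2.\tag{6}$$
Here $u$ and $I$ are the sums of $u_t$ and $I_t$ over $(t_0-w,t_2]$, where $t_2=t_1+w$.

Let $Z_0$ count the maximal good periods, over all channels, that meet $[t_0,t_1]$. It is stochastically dominated by an independent sum $\mathrm{Bin}(n,\omega)+\mathrm{Bin}(nw,b)$. Hence
$$EZ_0\le\alpha^2k+\alpha^3km,\qquad EZ_0^2\le C(km)^2.\tag{7}$$

Think of $P_t \bmod n$ as the position of the scan. The *target* $y_i$ of channel $i$ is this position at the first probe of $i$ after $t_1$, or $0$ if there is none. A *landing* occurs when a lit channel turns out to be bad. A landing of $i$ in slot $t$ is *far* if $P_t$ is at distance at least $n/4$ from $y_i+n\mathbb Z$. Let $Z$ count the far landings in $(t_0,t_1]$.

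We show that small memory forces many far landings, while small loss permits few.

**Lemma 5.** $EZ\ge\alpha^3km/100-B-CkL$.

*Proof.* For any vector $y$ of targets, let $Z(y)$ count the far landings. Let $\Lambda(y)$ be $a$ times the number of pairs $(i,t)$ in the window for which $i$ is lit and a landing would be far. Lit channels land independently with probability $a$, and $1-a+a/e\le e^{-a/2}$. For fixed $y$ and a fixed seed, a supermartingale argument gives
$$E\exp\big(\Lambda(y)/2-Z(y)\big)\le1.\tag{8}$$

Let $J$ consist of the memory, sensed set and lit set in slot $t_1+1$, the channel states in slot $t_1$, and $P_{t_1}\bmod n$. The lit channels are among the good ones, so the entropy of $J$ in nats satisfies
$$H(J)\le B+k\ln(eN)+n\omega\ln(2e/\omega)+\ln n\le B+CkL.$$

Let $\xi$ consist of the seed and independent variables that drive the transitions after $t_1$. The true targets are a function $y(J,\xi)$. For each fixed $j$, (8) holds for $y(j,\xi)$ by conditioning on $\xi$. If $\pi$ is the law of $J$, the true targets therefore satisfy $E[\pi(J)e^{\Lambda/2-Z}]\le\sum_j\pi(j)=1$. Jensen's inequality gives
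$$EZ\ge E\Lambda/2-H(J).$$

It remains to bound $\Lambda$. Take a maximal interval of the window during which channel $i$ is lit, and suppose it contains $v$ probes. Whatever $y_i$ is, the scan crosses at least $v/n-2$ complete far arcs of length $n/2$. It advances at most $k$ per slot, so each crossing takes at least $N/4$ slots. There are at most $Z_0$ such intervals, and slot $t$ has at least $k-r_t$ probes. Thus
$$\Lambda\ge\frac{aN}4\Big(\frac1n\sum_{t_0<t\le t_1}r_t(k-r_t)-2Z_0\Big).$$

Now $r(k-r)=(k-1)r-r(r-1)$ and $E[r_t(r_t-1)]\le(n\omega)^2$. Since $k\ge2$, (6) shows that the sum has expectation at least $wk^2(\alpha^2/4-\alpha^4)$. Together with (7) and $aN\ge\alpha/2$, this gives $E\Lambda\ge\alpha^3km/50$. ∎

**Lemma 6.** $EZ\le\big(\alpha^6+C\gamma^{1/3}+Ce^{-\alpha m/2}\big)km$.

*Proof.* Call a landing *final* if the channel stays bad through slot $t_1$. The expected number of other landings is at most $(n\omega aw)(bw)\le\alpha^6km$.

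Let $\mathcal E$ be the event that $u\le k$ and $P_{t_2}-P_{t_1}\ge2n$. By (6) and Lemma 4, $\Pr(\mathcal E^c)\le24\gamma+2e^{-1.5\alpha m}$. Since $Z\le Z_0$, the contribution of $\mathcal E^c$ is within the claimed bound by (7) and Cauchy–Schwarz. It remains to bound the number $Z'$ of final far landings on $\mathcal E$.

*Step 1: one wait.* A *wait* runs from a slot $s$ in which a channel is revealed bad to its next probe. Consider a wait of channel $i$ with $s\in(t_0,t_1]$. Let $s'$ be the earlier of its end and the first slot $t$ with $P_t-P_s\ge2n$. On $\mathcal E$ we have $s'\le t_2$. Define its length $\nu=P_{s'}-P_s\le3n$ and its error $d=(|\nu-n|-2k)^+\le n$.

We claim that the terms of $I_t$ that involve $i$, for $s<t\le s'$, add up to at least
$$b\,\lambda^{s'-s}d^2/(8k).\tag{9}$$
On $\mathcal E$, at most $2k$ channels are revealed in each slot of $(t_0-w,t_2]$. There are two cases with $d>0$.

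- If $\nu=n-2k-d$, then at least $n-2k$ channels were not revealed in slot $s$. At least $d$ of them are still unprobed when $i$ is probed in slot $s'$.
- If $\nu=n+2k+d$, then at least $n+d$ probes occur strictly between $s$ and $s'$. At least $d$ of them end waits that began after $s$, while $i$ is still waiting.

In either case we obtain $d$ terms, which pair this wait with distinct other waits. The $l$th smallest age difference is at least $l/(2k)$. Indeed, at most $2k$ waits begin in each slot after $t_0-w$, and earlier waits have age difference at least $w\ge N$. The smaller of the two ages is at most $s'-s$. So the $l$th term is at least
$$\omega\lambda^{s'-s}\big(1-e^{-\theta l/(2k)}\big)\ge b\lambda^{s'-s}l/(4k).$$
Summing over $l\le d$ proves (9).

*Step 2: one final far landing.* Follow the consecutive waits of channel $i$ from this landing to its first probe after $t_1$. Keep the first $\lfloor2m\rfloor+1$ of them, or all if there are fewer. We claim that their errors add up to at least $n/8$.

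Suppose not. Then none of them is truncated, and each has length at least $n/2$. The window contains at most $kw=mn$ probes, so no wait was discarded. Their total length is then within $2k\cdot3m+n/8<n/4$ of a multiple of $n$. This contradicts that the landing is far.

For each of these waits,
$$\lambda^{-(s'-s)}=1+\theta\sum_{s<t\le s'}\lambda^{-(t-s)},$$
and $t-s\le X_t$ in this sum. Hence these quantities add up to at most
$$\Gamma=3m+\theta\sum_{t_0<t\le t_2}\lambda^{-X_t},\qquad\text{where }E\Gamma\le4m.$$
By (9) and Cauchy–Schwarz, the terms of $I$ that involve $i$ add up to at least $bn^2/(512k\Gamma)$.

*Step 3: all landings.* A channel has at most one final landing, and a term of $I$ involves two channels. Since $bn^2=\alpha^3k^2$, we get $Z'\le C\Gamma I/k$. Also $Z'\le Z_0$. By Hölder's inequality,
$$EZ'\le C\,E\big[Z_0^{2/3}\Gamma^{1/3}(I/k)^{1/3}\big]\le C\big(EZ_0^2\cdot E\Gamma\cdot EI/k\big)^{1/3}\le C\gamma^{1/3}km.\qquad∎$$

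*Proof of the lower bound in Theorem 1.* Take $w=\lceil C_0N(B/k+L)\rceil$ with $C_0$ a large constant. Then $100\le m\le N/50$ if $c$ is small enough. For a small absolute constant $\gamma$, Lemmas 5 and 6 contradict each other. Every $B$-bit controller therefore has relative loss greater than $\gamma/w$ on the channel (5), which is the stated bound. ∎

### B. The upper bound

We use three controllers, all of which keep every good channel. The first adapts the CLOCK rule of page replacement [8].

**Lemma 7.** *There is a controller with $k$ states and relative loss at most $\min(a,\omega)$.*

*Proof.* Place the channels on a circle. A hand assigns free radios to the next channels that are not being kept. It rests on the last channel assigned, which is a sensed channel, so $k$ states suffice.

List the kept channels first, and the others in circular order after the hand. The new list differs from $x^+$ only in that each landing channel is moved forward. By Lemmas 1 and 2 such a move costs at most $\min(1,\omega/\theta)$. Landings occur at rate $aU$, so (2) gives the claim. ∎

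Put $\rho=a+\omega\le1$. The next two lemmas are proved in the Appendix.

**Lemma 8.** *Always $U^*\le k\omega/\rho$. If $N$ is large and $a\ge N^{-2}$, one radio running round robin on at least $N_0=\lceil40L/\rho\rceil$ channels has throughput at least $(1-2N^{-2})\omega/\rho$.*

**Lemma 9.** *Let $N$ be large, $\min(a,\omega)\ge N^{-2}$ and $\rho\le80L/N$. For every integer $m$ with $20\le m\le N/L^3$, some controller with at most $C_3mkL^3$ bits has $U^*-U\le CL^4k\omega/m$. Here $C_3\ge1$ is an absolute constant.*

*Proof of the upper bound in Theorem 1.* Note that $N^{-2}\le k^2/(nB)$. If $\min(a,\omega)<N^{-2}$, use Lemma 7. Otherwise, if $\lfloor N\rfloor\ge N_0$, run $k$ round robins on disjoint groups of channels. This needs no memory, and its relative loss is at most $2N^{-2}$ by Lemma 8.

In the remaining case $\rho\le80L/N$ and $n<kN_0$. Add fictitious channels to reach a total of $kN_0$, and run $k$ round robins on a uniformly random arrangement of them. By symmetry the real channels supply a fraction $n/(kN_0)$ of the reward. Hence $U^*\ge cn\omega/L$.

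Let $m=\lfloor B/(C_3kL^3)\rfloor$. If $m<20$, Lemma 7 gives relative loss at most $80L/N\le CL^4k^2/(nB)$. If $m\ge20$, Lemma 9 gives relative loss at most $CL^5/(Nm)\le CL^8k^2/(nB)$. ∎

*Proof of Corollary 1.* With $B=\lfloor cn\rfloor$, Theorem 1 gives a loss of at least a constant times $N^{-2}$. Taking $N$ to be a small multiple of $\varepsilon^{-1/2}$ proves the lower bound.

For the upper bound put $B=k\lceil C\varepsilon^{-1/2}\ln^4(1/\varepsilon)\rceil$. If $B\le cn$, Theorem 1 gives loss at most $\varepsilon$. If $a\le\varepsilon$, so does Lemma 7.

Otherwise store the age of each channel, capped at $\lceil\ln(2/\varepsilon^2)/a\rceil$, and act greedily on the capped ages. This takes $O(n\ln(1/\varepsilon))=O(B\ln(1/\varepsilon))$ bits. The resulting list differs from the decreasing one by at most $k$ exchanges of beliefs within $\omega\varepsilon^2/2$ of each other. By Lemma 1(C), the cost per slot is at most $k\omega\varepsilon^2/\theta\le\varepsilon k\omega\le\varepsilon U^*$. ∎

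### C. Exact optimality

*Proof of Theorem 2.* Storing the order of the $n-k$ unsensed channels implements the greedy policy. Conversely, let $M<(n-k)!$.

Let $d_t$ be the positive part of the largest unsensed belief minus the smallest sensed belief. By (2) and $D_k\ge b$, the loss $U^*-U$ is at least $b$ times the lower limit of the time average of $Ed_t$.

Put $T_0=n!+3n+1$, and let $\delta>0$ be the smallest gap among $b,\tau(b),\dots,\tau^{T_0}(b),p_{11}$. We show that, for every seed and history, some continuation of at most $T_0$ slots has $d_t\ge\delta$. Each continuation has probability at least $\min(a,b)^{kT_0}$, so this gives $U<U^*$.

Suppose that no continuation does. First report every sensed channel as bad for $n$ slots. The controller must sense a new channel in each slot until it has sensed them all. From then on all beliefs lie in the finite set above, so it must act exactly greedily. Next report exactly one bad channel in each of $n-k$ slots. The unsensed channels now form a queue with distinct ages.

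Reporting only the first radio's channel as bad rotates that radio's position together with the $n-k$ queue positions. The radios may also be relabeled freely. Conjugating the exchange of radios $1$ and $2$ by powers of the rotation exchanges radio $2$ with any queue position. These operations therefore generate the whole symmetric group.

Thus all $n!/k!$ pairs of a sensed set and a queue order can be reached within $n!$ slots. By adding slots in which all observations are good, they can be reached at the same time.

Since $\binom nkM<n!/k!$, two different queue orders share a sensed set and a memory value. Give both the same reports for $n-k$ more slots, with one bad channel per slot. The controller selects the same sequence of channels in both cases. A greedy policy selects them in queue order, which is a contradiction. ∎

## V. Discussion

Finite memory in bandit problems goes back at least to Cover and Hellman [9], where memory is used to learn unknown distributions. Here the distributions are known, and memory is needed only to record the effects of the controller's own past observations.

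Trade-offs between memory and performance are also known for load balancing [10], resource allocation [11] and balanced allocation [12]. Finite-memory control of general POMDPs is studied in [13]. The step from (8) to an entropy bound is the standard way to control an adaptively selected statistic; see [14]. The parts specific to our problem are the inversion cost in Lemma 3, its quadratic consequence (9), and the gradual return of displaced channels in Lemma 9.

Theorem 1 is a worst-case statement. Its hard channels change slowly and are rarely good. For a fixed channel and growing $n/k$, separate round robins are asymptotically optimal by Lemma 8. Theorem 2 holds for every channel with $0<p_{01}<p_{11}<1$. We have not determined the correct logarithmic factors in Theorem 1, or the trade-off between $cn$ and $\log_2(n-k)!$ bits.

## VI. Conclusion

On identical positively correlated channels, the optimality of the greedy policy extends from one radio to several, but its memoryless form does not. With $k\ge2$ radios, optimal throughput requires the whole order of the unsensed channels. Guaranteeing a fraction $1-\varepsilon$ of it on all instances takes $k/\sqrt\varepsilon$ bits, up to logarithmic factors.

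## Appendix

### Proof of Lemma 3

Write $r=r_t$, $r'=\min(r,k)$ and $f=k-r'$. Let $x(t)$ consist of $p_{11}[r']$, then the dark beliefs in decreasing order, then $b[r-r']$. Define
$$\Phi_t=h(x(t))+(r-r')/\theta.$$
The policy makes $f+e$ probes for some $e\ge0$, and $u_t=e+r-r'$.

Choose $f$ of the probes, with beliefs $z_1\ge\dots\ge z_f$. Let $q_1\ge q_2\ge\cdots$ be the other entries of $x(t)$ after the first $r'$. Put $x'=(p_{11}[r'],z_1,\dots,z_f,q_1,q_2,\dots)$.

*Step 1: the cost of inversions.* Obtain $x'$ by moving $z_1,\dots,z_f$ forward in turn. In each intermediate list the entries behind position $k$ are at most $\omega$.

Under the list policy, a visit to a channel of belief $z$ lasts $1+z/a$ slots on average. Before time $\sigma_n$ only first visits occur. Hence $kE\sigma_n\le n+(k+n\omega)/a$, which gives $E\sigma_n\le2/\theta$. By Jensen's inequality, $E\lambda^{\sigma_n}\ge1/16$.

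Just before $z_i$ moves, the entry $q_l$ is in position $r'+i+l-1$ if it is ahead of $z_i$. The entries that end batches start at position $k$ and are at most $k$ apart. By Lemma 2, the move costs at least $(1-\alpha)S_i/16$, where
$$S_i=\sum_{j\ge0}(q_{f-i+1+jk}-z_i)^+.$$

Let $I'=\sum_{i,l}(q_l-z_i)^+$. The terms with $l\ge f-i+1$ add up to at most $k\sum_iS_i$. A term with $l<f-i+1$ is at most $(q_l-z_{f-l+1})^+\le S_{f-l+1}$, and each $l$ occurs at most $k$ times. Thus $I'\le2k\sum_iS_i$. Since also $I_t\le I'+en\omega$,
$$h(x(t))-h(x')\ge\frac{I'}{40k}\ge\frac{I_t}{40k}-e\alpha^2.\tag{10}$$

*Step 2: the extra observations.* Identify the first $k$ entries of $x'$ with $r'$ lit channels and the $f$ chosen probes. All of these are revealed, and their states determine the decreasing list $x'^+$. Let $V$ count the good channels among the other $u_t$ revealed channels. Then
$$E[V\mid\mathcal F_t]\le e\omega+(r-r')(1-a).$$

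Up to order, $x(t+1)$ arises from $x'^+$ by lowering some entries to $b$ and raising $j$ entries to $p_{11}$, where $j+(r_{t+1}-k)^+=V$. By Lemma 1(B) and (C),
$$\Phi_{t+1}\le h(x'^+)+V/\theta.$$

The expected reward of the policy is at most $x'_1+\dots+x'_k-e(p_{11}-\omega)$. Applying (1) to $x'$ and then (10) gives
$$E[R_t+\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\le U^*-\frac{I_t}{40k}-e\Big(p_{11}-\omega-\frac\omega\theta-\alpha^2\Big)-(r-r')\frac a\theta.$$
Under (5), the coefficients of $e$ and $r-r'$ are both at least $1/2$. ∎

### Proof of Lemma 4

Give each radio $N'=\lfloor N\rfloor$ channels. In each period of $9N'$ slots, let it scan them once and then stay on the first one it saw good. It finds one with probability at least $N'\omega(1-\alpha^2)$. That channel stays good for the rest of the period with probability at least $1-9\alpha$. So
$$U^*\ge\tfrac89kN'\omega(1-\alpha^2)(1-9\alpha)\ge\tfrac34n\omega.$$

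Let $\mu=0.8a$, $\varphi(0)=1$ and $\varphi(1)=10$. We have $a+10(1-a)e^\mu\le10$ and $1-b+10be^\mu\le1+20b$. Consecutive states $S,S'$ of one channel therefore satisfy
$$E[e^{\mu S'}\varphi(S')\mid S]\le(1+20b)\varphi(S).$$
Hence the number $Y$ of good channel-slots in $x$ consecutive slots satisfies $Ee^{\mu Y}\le\exp(9n\omega+20nbx)$.

Slot $s$ has at least $k-r_s$ probes, and its lit channels were good in slot $s-1$. So $X_t\ge x$ implies $Y\ge kx-3n$ for the slots $t-x,\dots,t-1$. Markov's inequality and (5) give
$$\Pr(X_t\ge x)\le\exp\big(-k(0.75\theta x-3\alpha)\big).$$
Since $k\ge2$ and probabilities are at most $1$, we get $\Pr(X_t\ge x)\le2e^{-1.5\theta x}$. Finally $\lambda^{-1}\le e^{1.1\theta}$, so
$$E\lambda^{-X_t}=1+\theta\sum_{x\ge1}\lambda^{-x}\Pr(X_t\ge x)\le6.\qquad∎$$

### Proof of Lemma 8

Under the greedy policy a radio succeeds with probability $1-a$ after a success, and with probability at most $\omega$ otherwise. Thus $U^*\le(1-a)U^*+\omega(k-U^*)$, which is the first claim. For $k=1$ it appears in [2].

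Round robin is optimal for one radio, so it suffices to exhibit any policy with the stated throughput. Put $\delta=N^{-2}$ and $x_0=\lceil2L/a\rceil$. Follow the cyclic order, but pause before each visit until the next channel has age at least $x_0$. Ignore all observations during pauses.

Every visit starts with a success with conditional probability in $[(1-\delta)\omega,\omega]$. A geometric variable $G\ge1$ with mean $1/a$ has $Ee^{-aG}\le1/2$. So the length $V$ of a visit satisfies
$$E[e^{-aV}\mid\text{past}]\le e^{-a}(1-\omega/4)\le e^{-\rho/4}.$$

A pause requires the previous $N_0-1$ visits to last less than $x_0$ slots in total. Its expected length is therefore at most $x_0\exp(ax_0-(N_0-1)\rho/4)\le\delta$. Per visit, the expected reward is at least $(1-\delta)\omega/a$, and the expected time is at most $\rho/a+\delta$. The ratio is at least $(1-2\delta)\omega/\rho$. ∎

### Proof of Lemma 9

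Put $\ell=\lceil n/m\rceil$ and $Q=\lceil C_2kL^2\rceil$, where $C_2$ is a constant chosen below. For large $N$ we have $k\le Q\le\ell$.

*Step 1: the controller.* Call $[j,j+1)$ *cell* $j$. Choose $\eta_1,\dots,\eta_n\in[0,m)$ with distinct fractional parts and at most $\ell$ in each cell. A *key* of channel $i$ is a number congruent to $\eta_i$ modulo $1$. It is a *home key* if it is congruent to $\eta_i$ modulo $m$. The *class* of a key $\kappa$ is $\lfloor\kappa\rfloor\bmod(m-1)$.

Initially channel $i$ has key $\eta_i$. Good channels are kept, and the free radios *admit* the waiting channels with the smallest keys. The channels admitted in one slot form a batch. The *hand* $y_t$ is the largest key admitted up to slot $t$. The channels found bad in slot $t$ receive new keys by the following rules, applied in this order.

1. A channel just admitted with a home key $\kappa$ receives $\kappa+m$.
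2. A channel just admitted with any other key $\kappa$ receives $\kappa+m-1$, marked as a *guest key*.
3. A landing channel receives its key in cell $\lfloor y_t\rfloor+m-1$, marked as a guest key. If $Q$ guest keys of that class are already waiting, it instead receives its home key in $(y_t,y_t+m]$. We call this an *overflow*.

Rule 2 preserves the class, so at most $Q$ guest keys of each class are ever waiting. After a landing, at most $m-1$ uses of rule 2 produce a home key. A cell holds at most $\ell+Q\le2\ell$ waiting keys.

By induction, the keys waiting after slot $t$ lie in $(y_t,y_t+m]$. To see this, note that the $n-k>6\ell$ keys still waiting during slot $t$ lie in $(y_t,y_{t-1}+m]$. This forces $y_t<y_{t-1}+m-2$, so every new key exceeds $y_t$ and every new guest key exceeds $y_t+1$.

In particular, all guest keys of a cell are assigned before the hand reaches it. Each cell thus receives at most $Q$ guest keys in total, and has at most $2\ell$ admissions.

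The controller stores the hand modulo $m(m-1)$, which sensed channels were just admitted, and the guest keys relative to the hand. These determine all other keys. There are at most $mQ$ guest keys, among $2mn$ possibilities. The number of states is therefore at most $nm^22^k(2en/Q)^{mQ}$, which is $O(mkL^3)$ bits.

*Step 2: batch sizes.* Put $v=ka/\rho$. Under any policy that keeps all good channels, a radio fails with probability $a$ after a success, and with probability at least $1-\omega\ge a$ otherwise. Couple the radios with $k$ independent stationary chains having these two failure probabilities. This shows that the number admitted in a slot stochastically dominates $\mathrm{Bin}(k,a/\rho)$.

Call a slot *slow* if $v\ge C_1L$ and fewer than $v/2$ channels are admitted in it. When $v\ge C_1L$, a Chernoff bound shows that a slot is slow with probability at most $e^{-v/8}$. Since $n\le vN^3$, this is at most $n^{-10}$ for a large constant $C_1$.

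Let $K=2\ell$ if $v<C_1L$, and $K=4\ell/v+1$ otherwise. In both cases
$$K\le2\ell,\qquad K\le CL\ell/v.\tag{11}$$
In the absence of slow slots, any $2\ell$ consecutive admissions contain at most $K$ batch ends.

*Step 3: the cost of guest keys.* We apply (2), listing the kept channels first and the others by key. Sort the bad channels at the back of $x^+$ by their new keys, and move them forward in turn. Rule 1 needs no move.

A new guest key $\kappa$ exceeds $y_{t-1}+m-2$. It therefore passes at most $6\ell$ consecutive entries, from at most three cells. If no slow slot occurs in the next $n$ slots of the list policy, at most $3K$ of these entries end batches.

Step 2 applies to the policy that follows the controller up to this move and the list policy afterwards. There are at most $k$ moves per slot. So the event that a slow slot does occur contributes at most $kn^2\cdot n^{-10}$ per slot to the expected bound from Lemma 2.

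Boundedly many moves pass an initial key, and we ignore them. Any other passed entry received its key after some slot $s<t$ with $y_s>\kappa-m$. Its belief exceeds $b$ by at most $b(t-s)$. This is at most $b\Delta_\kappa$, where $\Delta_\kappa$ counts the slots $s'<t$ with
$$\kappa-m<y_{s'}<\kappa-m+2.$$
Apart from the contribution of slow slots, the move costs at most $3Kb\Delta_\kappa$ by Lemma 2.

A slot $s'$ is counted only by guest keys from three cells, so it is counted at most $3Q$ times. By (11) and $b/a\le2\omega$, the average cost per slot is at most
$$9bQK\le CL^3\,\frac ba\cdot\frac{n\rho}m\le\frac{CL^4k\omega}m.\tag{12}$$

*Step 4: overflows.* Each overflow costs at most $1$ by Lemma 1(A). Suppose one occurs with the hand in cell $j$. Each of the $Q$ waiting guest keys of that class descends from a distinct landing. These landings occurred with the hand in the cells
$$j-i(m-1),\qquad0\le i\le m.\tag{13}$$

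A *round* starts in a slot with an admission and lasts until just before the next such slot. The hand is constant during a round. Its first slot has at most $\mathrm{Bin}(k,a)$ landings, in the stochastic order.

The round continues only if the last admitted channel is good, which has probability at most $\omega$. In that case the number of landings in its last slot is $\mathrm{Bin}(k,a)$ conditioned to be positive, which is dominated by $1+\mathrm{Bin}(k,a)$. Given the past, the number of landings in a round is thus dominated by an independent sum $\mathrm{Bin}(2k,a)+\mathrm{Bin}(1,\omega)$.

Let $O_j$ be the event that the first $K$ rounds in each of the cells (13) contain at least $Q$ landings in total. By (11),
$$(m+1)K(2ka+\omega)\le CnL\rho\le CkL^2,$$
with $C$ independent of $C_2$. The exponential Markov inequality gives $\Pr(O_j)\le\exp(CkL^2-Q)\le n^{-10}$ for large $C_2$.

In $T$ slots the hand visits at most $mT$ cells, each with at most $2\ell k\le n^2$ landings. Overflows in cells where $O_j$ holds therefore have rate at most $n^{-7}$.

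Any other overflow requires more than $K$ rounds in one of the cells (13). The whole range spanned by (13) has at most $2\ell m^2\le n^2$ admissions. So this forces a slow slot among the last $n^2+1$ slots. Such overflows have rate at most $k(n^2+1)n^{-10}$.

All the exceptional terms add up to $O(n^{-7})$ per slot. Since $k\omega/m\ge n^{-3}$, they are absorbed in (12). ∎
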